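\documentclass[11pt, a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\ann}{ann}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand*{\QEDexample}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title[Robust regulation over general rings]{Robust regulation over general rings with independent reference and disturbance dynamics}
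\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study controllers that regulate every plant they stabilize. Their theory in the fractional representation approach assumes that the stable systems form an integral domain and that the disturbances have no unstable dynamics beyond those of the references. We remove both restrictions. Under a well-posedness assumption, which is automatic in the earlier setting, we prove an internal model principle, a necessary and sufficient solvability condition, and a description of all solutions as a union of affine families. The plant is multivariable, the ring may be noncommutative and may have zero divisors, and no factorization of the plant or of the signals is needed. With independent disturbances, one affine family need not suffice and solvability is not a local property. As an application, we determine when constant signals can be robustly regulated for discrete-time systems with coefficients in a shift-invariant $C^*$-algebra of sequences.
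\end{abstract}

\maketitle

\section{Introduction}

A feedback controller is often asked to track references and to reject disturbances asymptotically, although the plant is known only approximately. This is the robust regulation problem. For finite-dimensional systems, its solution rests on the internal model principle: the controller has to contain one copy of the signal dynamics for each regulated output \cite{Davison,FW}. Vidyasagar \cite{Vidyasagar} expressed this principle, a solvability condition and a parametrization of the solutions in terms of coprime factorizations.

Laakkonen and Quadrat \cite{LQ} showed that factorizations of the plant can be avoided. They work with single-input single-output (SISO) plants over the field of fractions of an integral domain $A$, and they call a stabilizing controller robustly regulating if it regulates every plant it stabilizes. Their internal model principle says that $c$ has this property for a signal generator $\Theta$ exactly when $\Theta=\alpha+\beta c$ with $\alpha,\beta\in A$. Their general solvability condition involves a search over the stabilizing controllers. When $\Theta$ has a weakly coprime factorization, they also obtain a condition on the plant alone and a parametrization. Laakkonen \cite{L17,L22} extended the theory to multi-input multi-output (MIMO) plants over integral domains, and \cite{L22} is the work closest to ours.

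These papers share two restrictions. First, the ring is commutative and has no zero divisors, which excludes time-varying systems and infinite-dimensional output spaces. Second, the input disturbances contain only dynamics that are present in the references. Without the second restriction, the internal model of these papers is no longer necessary. This is noted in \cite[Remark 4.2]{L22}, with reference to \cite[Example 5.4]{LP}, but no replacement is given there.

We remove both restrictions, and we allow the regulated outputs to be only some of the measured ones. Our one assumption, called (W), provides enough well-posed feedback loops. It always holds in the setting of \cite{LQ,L22}. Under (W), we prove the following results.
\begin{itemize}
\item A stabilizing controller is robustly regulating if and only if every exogenous signal is the sum of a signal that the controller produces at zero regulated error and a signal annihilated by a two-sided ideal attached to the controller (Theorem~\ref{thm:IMP}).
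\item A stabilizable plant admits such a controller if and only if the signals can be reconstructed from the loop and have no regulated reference component, up to dynamics at which the plant is right invertible (Theorem~\ref{thm:solv}). For finitely many signals, this is a system of linear equations over a quotient of the signal module (Corollary~\ref{cor:linear}).
\item The closed loops of all robustly regulating controllers are the well-posed members of a union of affine families. A single family suffices when the references contain all the dynamics (Theorem~\ref{thm:param}).
\end{itemize}
Already for SISO plants over an integral domain, this removes weak coprimeness from the solvability criterion and the parametrization in \cite[Theorem 4.6 and Corollary 4.8]{LQ}. Independent disturbances change the form of the answer: with $\nu$ disturbance poles, $2^\nu$ affine families may be needed, and a problem may be solvable over every localization of $A$ but not over $A$.

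Several tools come from earlier work. Feedback over a pair of rings goes back to \cite{DLMS}, and signals taken modulo stable signals are used in \cite{BO}. The description of closed loops by projections and their parametrization without factorizations are due to \cite{DGS,Mori,Quadrat}. For tracking over a noncommutative ring of time-varying operators, see \cite{Oberst}. Our necessity proof tests the controller against a parametrization of plants, as in \cite[Theorem 4.1]{L22}. The two parts of our internal model correspond, in finite dimensions, to the servo compensator and to its dual, the disturbance observer \cite{dRBS}. Our results show that combinations of these two mechanisms exhaust robust regulation, and they determine when a suitable combination exists. In contrast with the reduced internal models of \cite{LPa}, the class of perturbations is not restricted.

Section~\ref{sec:problem} states the problem and collects facts about closed loops. Section~\ref{sec:IMP} proves the internal model principle, and Section~\ref{sec:solv} treats solvability and parametrization. Section~\ref{sec:ex} contains examples and the application to time-varying systems. Section~\ref{sec:concl} concludes.

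\section{The problem formulation}\label{sec:problem}

Let $A\subseteq K$ be associative rings with the same unit. A matrix over $K$ is \emph{stable} if its entries lie in $A$. An \emph{ideal} always means a two-sided ideal of $A$, and congruences between stable matrices are entrywise.

Fix $n,m\geq 1$ and put $N:=n+m$. For a plant $P\in K^{n\times m}$ and a controller $C\in K^{m\times n}$, we write
\[
G_P:=\begin{pmatrix}P\\ I_m\end{pmatrix},\qquad R_P:=\begin{pmatrix}I_n&-P\end{pmatrix},\qquad G_C:=\begin{pmatrix}I_n\\ C\end{pmatrix}.
\]
The loop equations are $e=r+Pu$ and $u=Ce-d$, where $r$ is the reference and $d$ is the disturbance. Up to the sign of $d$, this is the configuration of \cite{LQ,L22}.

\begin{definition}
The controller $C$ \emph{stabilizes} $P$ if $I-PC=R_PG_C$ has an inverse $S$ over $K$ and the matrix
\[
\Pi(P,C):=G_C\,S\,R_P=\begin{pmatrix}S&-SP\\ CS&-CSP\end{pmatrix}
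\]
is stable. The plant is \emph{stabilizable} if such a controller exists.
\end{definition}

Since $(I-CP)^{-1}=I+CSP$, this is the usual notion of internal stability. The matrix $\Pi=\Pi(P,C)$ maps $w=(r,d)$ to the pair $(e,Ce)$ of controller signals, and $\Gamma:=I-\Pi$ maps $w$ to $-(Pu,u)$. We use the convention $\Gamma_i:=I-\Pi_i$ for any subscript $i$.

Regulation depends only on signals modulo transients. We take these to form an arbitrary left $A$-module $M$. For an ideal $\fb$ and a vector $v$ over $M$, the notation $\fb v=0$ means that $\fb$ annihilates every entry of $v$. In this case $\fb Xv=0$ for all stable $X$, and $Xv=0$ if $X\equiv0\pmod\fb$. For a set $\mathcal X$ of vectors, $\ann\mathcal X$ denotes the largest ideal $\fb$ such that $\fb v=0$ for all $v\in\mathcal X$.

Let $\cW\subseteq M^N$ be any set of exogenous signals $w=(r,d)$. We regulate the first $k$ entries of $e$, where $1\leq k\leq n$, and put
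\[
E:=\begin{pmatrix}I_k&0\end{pmatrix}\in A^{k\times N},\qquad \fn:=\ann\cW,\qquad \fa:=\ann(E\cW).
\]
Then $\fn\subseteq\fa$. We say that \emph{the references dominate} if $\fa=\fn$.

\begin{definition}
\begin{enumerate}
\item A controller $C$ stabilizing $P$ \emph{regulates} $P$ if $E\,\Pi(P,C)\,w=0$ for all $w\in\cW$.
\item It is \emph{robustly regulating} if it regulates every plant $P'\in K^{n\times m}$ that it stabilizes.
\end{enumerate}
The \emph{robust regulation problem} for $P$ is \emph{solvable} if some controller stabilizing $P$ is robustly regulating.
\end{definition}

In \cite{LQ,L22}, $A$ is an integral domain, $K$ is its field of fractions, $M=K/A$ and $k=n$. The set $\cW$ consists of the classes of $(\Theta_ry_0,\Theta_dd_0)$ with $y_0,d_0$ stable, where $\Theta_r$ is a matrix over $K$ and $\Theta_d=Z\Theta_r$ with $Z$ stable. Hence
\begin{equation}\label{eq:classical}
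\fa=\fn=\{h\in A: h\Theta_r\text{ is stable}\}\neq0 .
\end{equation}

Our well-posedness assumption is the following.
\begin{itemize}
\item[(W)] For every square matrix $X$ over $K$, there is $\kappa\in1+\fn$ such that $I+\kappa X$ is invertible over $K$.
\end{itemize}

\begin{lemma}\label{lem:W}
Assumption {\rm(W)} holds in each of the following cases.
\begin{enumerate}
\item $A$ is an integral domain, $K$ is its field of fractions, and $\fn\neq0$.
\item $1+\fn$ contains an element of the Jacobson radical of $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The polynomial $\det(I+tX)$ has constant term $1$, so it has finitely many roots. If $A$ is infinite, then so is $1+\fn$. If $A$ is finite, it is a field, so $\fn=A$ and we take $\kappa=0$.

(2) If $\kappa$ lies in the radical of $K$, then $\kappa X$ lies in the radical of the matrix ring over $K$.
\end{proof}

Case (1) covers any pair of generators $\Theta_r,\Theta_d$. For an instance of (2), let $A$ be the algebra of bounded holomorphic functions on $\operatorname{Re}s>0$ whose values are operators on a Hilbert space. Let $K$ consist of the functions that are bounded and holomorphic on some right half-plane, and let $M=L^2_{\rm loc}/L^2$. If the signals are $\tau$-periodic, then $e^{-\tau s}\in1+\fn$. This element lies in the radical of $K$ by the Neumann series.

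The closed loops of $P$ belong to the affine set
\[
\cL(P):=\{\Pi\in A^{N\times N}:\ \Pi G_P=0,\ R_P\Pi=R_P\}.
\]
We call an element of $\cL(P)$ \emph{well-posed} if its upper left $n\times n$ block is invertible over $K$. Note that $XG_P=0$ holds exactly when $X=FR_P$, where $F$ consists of the first $n$ columns of $X$. Similarly, $R_PY=0$ holds exactly when $Y=G_P\beta$, where $\beta$ consists of the last $m$ rows of $Y$. The next lemma adapts the parametrization of \cite{Quadrat} to our setting.

\begin{lemma}\label{lem:loops}
Let $C$ stabilize $P$, and put $\Pi:=\Pi(P,C)$.
\begin{enumerate}
\item For $\Pi_1,\Pi_2\in\cL(P)$, we have
\begin{equation}\label{eq:loops}
\Pi_1\Pi_2=\Pi_1,\qquad \Pi_2=\Pi_1+\Gamma_1(\Pi_2-\Pi_1)\Pi_1 ,
\end{equation}
and $\Pi_1+\Gamma_1Q\Pi_1\in\cL(P)$ for all $Q\in A^{N\times N}$. The well-posed elements of $\cL(P)$ are exactly the matrices $\Pi(P,C_1)$ with $C_1$ stabilizing $P$. Here $C_1=U_1S_1^{-1}$, where $S_1$ and $U_1$ are the upper and lower left blocks.
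\item Under {\rm(W)}, every element of $\cL(P)$ is congruent modulo $\fn$ to a well-posed one.
\item Under {\rm(W)}, for every $Q\in A^{N\times N}$ there are $\kappa\in1+\fn$ and a plant $P'$ stabilized by $C$ such that $\Pi(P',C)=\Pi+\Pi\,\kappa Q\,\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Write $\Pi_1=FR_P$ with $F=\binom{S_1}{U_1}$. Then $\Pi_1\Pi_2=FR_P\Pi_2=\Pi_1$. Applied to all pairs taken from $\Pi_1,\Pi_2$, this gives the second identity in \eqref{eq:loops}. The next claim follows from $\Pi_1G_P=0$ and $R_P\Gamma_1=0$. Every stable matrix $\Pi(P,C_1)$ is clearly a well-posed element of $\cL(P)$. Conversely, let $S_1$ be invertible and put $C_1:=U_1S_1^{-1}$. Then $F=G_{C_1}S_1$, and $R_PF=I$ gives $S_1=(I-PC_1)^{-1}$. Thus $\Pi_1=\Pi(P,C_1)$.

In the rest of the proof we put $J:=(I_n\ \ 0)$, and we use that $I+XY$ is invertible if and only if $I+YX$ is.

(2) By (1), the given element has the form $\Pi+\Gamma Q\Pi$. For $\kappa\in1+\fn$, it is congruent to $\Pi+\Gamma\kappa Q\Pi\in\cL(P)$, whose upper left block is $(I+J\Gamma\kappa QG_C)S$. This block is invertible once $I+\kappa QG_CJ\Gamma$ is, and (W) provides such a $\kappa$.

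(3) We have $\Pi+\Pi\kappa Q\Gamma=G_CF$ with $F:=SR_P(I+\kappa Q\Gamma)$. Choose $\kappa\in1+\fn$ so that $I+\kappa Q\Gamma J^TR_P$ is invertible. Then the left block
\[
S':=FJ^T=S\,(I+R_P\,\kappa Q\,\Gamma J^T)
\]
of $F$ is invertible, so $F=S'R_{P'}$ for some $P'\in K^{n\times m}$. Since $\Gamma G_C=0$, we have $S'(I-P'C)=FG_C=I$. Hence $\Pi(P',C)=G_CF$, and this matrix is stable.
\end{proof}

\section{The internal model principle}\label{sec:IMP}

Let $C$ stabilize $P$, and put $\Pi:=\Pi(P,C)$. We attach two objects to $C$:
\begin{align*}
\fm(C)&:=\text{the ideal generated by the entries of }E\Pi,\\
\cV(C)&:=\{v\in M^N:\ \Pi v=v,\ Ev=0\}.
\end{align*}
The ideal $\fm(C)$ describes the dynamics that $C$ contains in every regulated channel. The set $\cV(C)$ consists of the input-output pairs of $C$ with zero regulated error.

Neither object depends on the plant. Indeed, let $C$ stabilize $P'$ and put $\Pi':=\Pi(P',C)$. From $\Pi G_C=\Pi'G_C=G_C$ we get $\Pi\Pi'=\Pi'$ and $\Pi'\Pi=\Pi$. Hence the entries of $E\Pi$ and of $E\Pi'$ generate the same ideal, and $\Pi$ and $\Pi'$ have the same fixed vectors. Our first main result is the following.

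\begin{theorem}\label{thm:IMP}
Assume {\rm(W)}. Let $C$ stabilize $P$, and put $\Pi:=\Pi(P,C)$. The following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item $C$ is robustly regulating.
\item $E\Pi w=0$ and $\fm(C)\,\Gamma w=0$ for all $w\in\cW$.
\item Every $w\in\cW$ is a sum $w=v+v'$ with $v\in\cV(C)$ and $\fm(C)\,v'=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i), and let $w\in\cW$. Then $E\Pi w=0$, because $C$ regulates $P$. Given $Q\in A^{N\times N}$, the controller also regulates the plant of Lemma~\ref{lem:loops}(3), so $E\Pi\,\kappa Q\,\Gamma w=0$. Since $\kappa-1\in\fn$ annihilates $Q\Gamma w$, we obtain
\begin{equation}\label{eq:bilinear}
E\Pi\,Q\,\Gamma w=0\qquad\text{for all }Q\in A^{N\times N}.
\end{equation}
Let $Q$ have the entry $a\in A$ in position $(i,j)$ and zeros elsewhere. Then \eqref{eq:bilinear} gives $(E\Pi)_{li}\,a\,(\Gamma w)_j=0$ for all $l$. Every element of $\fm(C)$ is a sum of terms $b\,(E\Pi)_{li}\,a$ with $a,b\in A$, so (ii) holds.

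If (ii) holds, then (iii) holds with $v:=\Pi w$ and $v':=\Gamma w$.

Assume (iii). Let $C$ stabilize $P'$, and put $\Pi':=\Pi(P',C)$. We have seen that $\Pi'v=v$ and $E\Pi'\equiv0\pmod{\fm(C)}$. Therefore $E\Pi'w=Ev+E\Pi'v'=0$, which proves (i).
\end{proof}

When the references dominate, the part $\cV(C)$ is not needed.

\begin{corollary}\label{cor:IMP}
Assume {\rm(W)}, and let $C$ stabilize $P$. If $C$ is robustly regulating, then $\fm(C)\subseteq\fa$. If the references dominate, the converse holds as well.
\end{corollary}
\begin{proof}
In (iii) we have $Ew=Ev'$, so $\fm(C)Ew=0$. If $\fm(C)\subseteq\fa=\fn$, then (iii) holds with $v=0$.
\end{proof}

This contains \cite[Theorem 3.2]{LQ} and \cite[Theorem 4.4]{L22}. Indeed, in the setting of \eqref{eq:classical}, the inclusion $\fm(C)\subseteq\fa$ says that $\theta SR_P$ is stable for every entry $\theta$ of $\Theta_r$. If this holds, then $\theta I=(\theta SR_P)G_C$ has the form $\alpha+\beta C$ with $\alpha,\beta$ stable. Conversely, $\theta I=\alpha+\beta C$ gives $\theta SR_P=(\alpha\ \ \beta)\,\Pi$, which is stable.

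\begin{remark}\label{rem:central}
Theorem~\ref{thm:IMP} and Corollary~\ref{cor:IMP} also hold if the element $\kappa$ in (W) is required to be a central unit of $A$, instead of an element of $1+\fn$. The proof of Lemma~\ref{lem:loops}(3) is unchanged, and \eqref{eq:bilinear} follows by cancelling $\kappa$.

Some assumption of this kind is needed. Take $A=K=M=\Z$ and $\cW=\{(0,1)\}$. The controller $C=3$ stabilizes only $P=0$ and is robustly regulating, but (ii) fails.
\end{remark}

\section{Solvability of the robust regulation problem}\label{sec:solv}

Each part of the internal model asks for a property of the plant.

\begin{definition}
\begin{enumerate}
\item An ideal $\fb$ is \emph{nonresonant} if there is $\beta\in A^{m\times k}$ such that $P\beta$ is stable and
\begin{equation}\label{eq:nonres}
I_k+EG_P\beta\equiv0\pmod\fb .
\end{equation}
\item An \emph{estimator} is a matrix $L\in A^{N\times N}$ with $LG_P=0$.
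\end{enumerate}
\end{definition}

The matrix $EG_P$ consists of the first $k$ rows of $P$, so \eqref{eq:nonres} expresses their right invertibility modulo $\fb$. An estimator is a stable filter that produces $Lw$ from the controller signals $(e,Ce)=w+G_Pu$, whichever controller is used.

\begin{lemma}\label{lem:nonres}
Let $\Pi_0\in\cL(P)$.
\begin{enumerate}
\item The estimators are the matrices $Q\Pi_0$ with $Q\in A^{N\times N}$.
\item An ideal $\fb$ is nonresonant if and only if $E\Gamma_0$ has a right inverse modulo $\fb$.
\item The intersection of two nonresonant ideals is nonresonant.
\item Let $A$ be commutative, and let $\fz$ be the ideal generated by the $k\times k$ minors of $E\Gamma_0$. Then $\fb$ is nonresonant if and only if $\fb+\fz=A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Every $Q\Pi_0$ is an estimator, and an estimator $L=FR_P$ satisfies $L=L\Pi_0$.

(2) If \eqref{eq:nonres} holds, then $-G_P\beta$ is such a right inverse, because $\Gamma_0G_P=G_P$. Conversely, let $Y$ be stable with $E\Gamma_0Y\equiv I_k\pmod\fb$. Since $R_P\Gamma_0=0$, the stable matrix $-\Gamma_0Y$ has the form $G_P\beta$, and \eqref{eq:nonres} follows.

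(3) We multiply the two relations, as in the proof of \cite[Theorem 6.1]{L22}. If $\alpha_i=I+EG_P\beta_i\equiv0\pmod{\fb_i}$ for $i=1,2$, then
\[
I+EG_P(\beta_2+\beta_1\alpha_2)=\alpha_1\alpha_2\equiv0\pmod{\fb_1\cap\fb_2}.
\]

(4) A $k\times N$ matrix over the commutative ring $A/\fb$ is right invertible if and only if its $k\times k$ minors generate the unit ideal. Now apply (2).
\end{proof}

We can now state the second main result. It shows that the two requirements on the plant can always be met by one controller if they can be met separately.

\begin{theorem}\label{thm:solv}
Assume {\rm(W)}. The robust regulation problem is solvable if and only if $P$ is stabilizable and there are a nonresonant ideal $\fb$ and an estimator $L$ such that
\begin{equation}\label{eq:solv}
\fb\,Ew=0\quad\text{and}\quad\fb\,(w-Lw)=0\qquad\text{for all }w\in\cW.
\end{equation}
In this case, let $\beta$ be as in \eqref{eq:nonres} and let $\Pi_0\in\cL(P)$. Then
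\begin{equation}\label{eq:design}
\Pi_*:=(I+G_P\beta E)\,(\Pi_0+\Gamma_0L)
\end{equation}
belongs to $\cL(P)$, and every stabilizing controller $C$ with $\Pi(P,C)\equiv\Pi_*\pmod\fn$ is robustly regulating.
\end{theorem}
\begin{proof}
Let $C$ solve the problem. Put
\[
\fb:=\fm(C),\qquad L:=\Pi(P,C),\qquad\beta:=CS\begin{pmatrix}I_k\\0\end{pmatrix}.
\]
Since $PCS=S-I$, the matrix $P\beta$ is stable and $I_k+EG_P\beta$ is the upper left $k\times k$ block of $S$. Its entries lie in $\fb$, so $\fb$ is nonresonant. Corollary~\ref{cor:IMP} and Theorem~\ref{thm:IMP}(ii) give \eqref{eq:solv}.

Conversely, let $P$ be stabilizable and let \eqref{eq:solv} hold. Put $\Pi_1:=\Pi_0+\Gamma_0L$. The matrices $\Pi_1$ and $\Pi_*$ are stable. They belong to $\cL(P)$ because $LG_P=0$, $R_P\Gamma_0=0$ and $R_PG_P=0$. For $w\in\cW$, we have
\[
\Gamma_1w=\Gamma_0(w-Lw),\qquad E\Pi_1w=Ew-E\Gamma_1w .
\]
By \eqref{eq:solv}, $\fb$ annihilates both vectors. Moreover,
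\begin{equation}\label{eq:star}
E\Pi_*=(I_k+EG_P\beta)\,E\Pi_1,\qquad\Gamma_*=\Gamma_1-(G_P\beta)\,E\Pi_1 .
\end{equation}
Together with \eqref{eq:nonres}, these identities give
\[
E\Pi_*\equiv0\pmod\fb,\qquad E\Pi_*w=0,\qquad\fb\,\Gamma_*w=0 .
\]
By Lemma~\ref{lem:loops}, there is a stabilizing controller $C$ with $\Pi:=\Pi(P,C)\equiv\Pi_*\pmod\fn$. For any such $C$, we have $\Pi w=\Pi_*w$ and $\fm(C)\subseteq\fb+\fn$. Thus $E\Pi w=0$, and $\Gamma w=\Gamma_*w$ is annihilated by both $\fb$ and $\fn$. By Theorem~\ref{thm:IMP}, $C$ is robustly regulating.
\end{proof}

The next two corollaries eliminate the unknown ideal $\fb$.

\begin{corollary}\label{cor:dominate}
Assume {\rm(W)}, and let the references dominate. The robust regulation problem is solvable if and only if $P$ is stabilizable and $\fa$ is nonresonant. For $k=n$, the last condition reads
\begin{equation}\label{eq:bezout}
\alpha-P\beta=I\qquad\text{for some }\alpha\in\fa^{n\times n},\ \beta\in A^{m\times n}.
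\end{equation}
If this $\alpha$ is invertible over $K$ and $C_0$ stabilizes $P$, then $(C_0+\beta)\alpha^{-1}$ solves the problem.
\end{corollary}
\begin{proof}
An ideal $\fb$ as in Theorem~\ref{thm:solv} lies in $\fa$, so $\fa$ is then nonresonant. Conversely, \eqref{eq:solv} holds with $\fb=\fa=\fn$ and $L=0$. For $k=n$ and $\Pi_0=\Pi(P,C_0)$, formula \eqref{eq:design} becomes
\[
\Pi_*=\begin{pmatrix}\alpha\\ C_0+\beta\end{pmatrix}(I-PC_0)^{-1}R_P .
\]
The last claim follows from Lemma~\ref{lem:loops}(1).
\end{proof}

In the setting of \cite{LQ}, a factorization $\Theta=\gamma/\theta$ is weakly coprime if $q\gamma,q\theta\in A$ with $q\in K$ implies $q\in A$. Then $\fa=\theta A$, and \eqref{eq:bezout} is the condition of \cite[Theorem 4.6]{LQ}. The corollary shows that $\fa$ need not be principal, or even finitely generated.

Now let $T$ be the set of elements of $M$ that are annihilated by some nonresonant ideal. It depends only on $P$, $k$ and $M$.

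\begin{corollary}\label{cor:linear}
Assume {\rm(W)}. Let $\cW$ be finite, let $C_0$ stabilize $P$, and put $\Pi_0:=\Pi(P,C_0)$. Then $T$ is a submodule of $M$, and the robust regulation problem is solvable if and only if there is $Q\in A^{N\times N}$ such that
\begin{equation}\label{eq:linear}
Ew=0\quad\text{and}\quad w=Q\,\Pi_0w\qquad\text{over }M/T,\text{ for all }w\in\cW .
\end{equation}
If $A$ is commutative, then $T=\{\mu\in M:\ h\mu=0\text{ for some }h\in1+\fz\}$.
\end{corollary}
\begin{proof}
The ideal $A$ is nonresonant. By Lemma~\ref{lem:nonres}(3), any finite subset of $T$ is annihilated by a single nonresonant ideal. Hence $T$ is a submodule. By the same fact and Lemma~\ref{lem:nonres}(1), \eqref{eq:linear} is solvable if and only if \eqref{eq:solv} holds for some nonresonant $\fb$ and some estimator $L$. For commutative $A$, Lemma~\ref{lem:nonres}(4) says that an ideal is nonresonant exactly when it meets $1+\fz$.
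\end{proof}

For commutative $A$, the problem does not change if a module of signals is replaced by a set of generators. Thus the corollary covers every pair $\Theta_r,\Theta_d$ over an integral domain.

We turn to the set of all solutions. A \emph{splitting} is a family $v=(v_w)_{w\in\cW}$ in $M^N$ with the following properties:
\begin{enumerate}
\item $Ev_w=0$ for all $w$;
\item there is an estimator $L$ with $Lv_w=v_w$ for all $w$;
\item the ideal $\fb_v:=\ann\{w-v_w:w\in\cW\}$ is nonresonant.
\end{enumerate}
These conditions involve only the plant and the signals. Fix $\Pi_0\in\cL(P)$. For each splitting, choose $L$ as in (2) and $\beta$ as in \eqref{eq:nonres} for $\fb_v$, and let $\Pi_v$ be the matrix \eqref{eq:design}. Define the affine family
\[
\cR_v:=\bigl\{\Pi_v+\Gamma_vQ\Pi_v:\ Q\in A^{N\times N},\ EQ\in\fb_v^{k\times N},\ Qv_w=0\text{ for all }w\bigr\}.
\]

\begin{theorem}\label{thm:param}
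Assume {\rm(W)}, and let $P$ be stabilizable. The solutions of the robust regulation problem are exactly the controllers $US^{-1}$, where $S$ and $U$ are the upper and lower left blocks of a well-posed element of $\cR_v$, for some splitting $v$.

If the references dominate and the problem is solvable, then $v=0$ is a splitting and gives all solutions. The only constraint on the stable matrix $Q$, apart from well-posedness, is then that its first $k$ rows have entries in $\fa$.
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{eq:Rv}
\cR_v=\{\Pi\in\cL(P):\ E\Pi\in\fb_v^{k\times N},\ \Pi v_w=v_w\text{ for all }w\}.
\end{equation}
As in the proof of Theorem~\ref{thm:solv}, we have $\Pi_v\in\cL(P)$, and \eqref{eq:star} gives $E\Pi_v\equiv0\pmod{\fb_v}$. Since $(\Pi_0+\Gamma_0L)v_w=v_w$ and $Ev_w=0$, we also have $\Pi_vv_w=v_w$. Hence any $\Pi=\Pi_v+\Gamma_vQ\Pi_v\in\cR_v$ lies in $\cL(P)$ and satisfies
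\[
\Pi v_w=v_w+\Gamma_vQv_w=v_w,\qquad E\Pi\equiv EQ\,\Pi_v\equiv0\pmod{\fb_v}.
\]
Conversely, let $\Pi$ belong to the right-hand side of \eqref{eq:Rv}. Then $Q:=\Pi-\Pi_v$ satisfies the constraints defining $\cR_v$, and $\Pi=\Pi_v+\Gamma_vQ\Pi_v$ by \eqref{eq:loops}. This proves \eqref{eq:Rv}.

By Lemma~\ref{lem:loops}(1), a well-posed element of $\cR_v$ equals $\Pi(P,C)$ with $C=US^{-1}$. By \eqref{eq:Rv}, we have $v_w\in\cV(C)$ and $\fm(C)\subseteq\fb_v$. Thus $w=v_w+(w-v_w)$ is a decomposition as in Theorem~\ref{thm:IMP}(iii), and $C$ is robustly regulating.

Now let $C$ be a solution. Put $\Pi:=\Pi(P,C)$ and $v_w:=\Pi w$. Theorem~\ref{thm:IMP}(ii) gives $Ev_w=0$ and $\fm(C)\subseteq\fb_v$. The proof of Theorem~\ref{thm:solv} shows that $\fm(C)$ is nonresonant, so $\fb_v$ is nonresonant too. The estimator $\Pi$ fixes every $v_w$. Hence $v$ is a splitting, and $\Pi\in\cR_v$ by \eqref{eq:Rv}.

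Finally, let $\fa=\fn$ and let the problem be solvable. For $v=0$ we have $\fb_v=\fa$, so $v$ is a splitting by Corollary~\ref{cor:dominate}. By Corollary~\ref{cor:IMP} and \eqref{eq:Rv}, its family contains the closed loop of every solution.
\end{proof}

\section{Examples}\label{sec:ex}

The first example has a generator without a weakly coprime factorization. The next two show what changes when the disturbances are independent of the references. We finish with a noncommutative ring. Standard basis vectors are denoted by $e_j$.

\begin{example}
As in \cite[Example 5.1]{LQ}, let $A=\R[x^2,x^3]$ and $p=\frac{x^3-1}{x^2-1}$, with the stabilizing controller $c_0=\frac{x^2-1}{x^3+1}$. Take the step generator $\Theta=\frac1{1-x}$. For $g\in A$, the product $(1-x)g$ lies in $A$ exactly when $g(0)=0$. Hence
\[
\fa=x^2(1-x)\,\R[x].
\]
This ideal is not principal, since $x\fa\subseteq\fa$ and $x\notin A$. So $\Theta$ has no weakly coprime factorization, and the parametrization of \cite{LQ} does not apply. However, \eqref{eq:bezout} holds with
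\[
\alpha=-\tfrac13x^2(1-x)^2,\qquad\beta=-1+\tfrac23x^2-\tfrac13x^3 .
\]
Thus $c=(c_0+\beta)/\alpha$ is robustly regulating. With $\Pi=\Pi(p,c)$, Theorem~\ref{thm:param} shows that all solutions come from the well-posed matrices $\Pi+\Gamma Q\Pi$, where $Q\in A^{2\times2}$ has the entries of its first row in $\fa$.
\QEDexample
\end{example}

\begin{example}
Let $K$ be the ring of proper complex rational functions, let $A$ consist of those without poles in $\operatorname{Re}s\geq0$, and put $M=K/A$. Let $P$ be stable and $k=n$. Choose distinct points $\lambda_1,\dots,\lambda_\nu$ with $\operatorname{Re}\lambda_j\geq0$ and subspaces $V_j\subseteq\C^N$. Let $\cW$ consist of the signals $\eta/(s-\lambda_j)$, where $\eta$ runs through a basis of $V_j$. The element $1-\prod_j\frac{s-\lambda_j}{s+1}$ of $1+\fn$ is strictly proper, so Lemma~\ref{lem:W}(2) gives (W).

With $C_0=0$ we have $E\Gamma_0=(0\ \ P)$, and the estimators are the matrices $FR_P$ with $F$ stable. By Corollary~\ref{cor:linear}, $1/(s-\lambda_j)$ lies in $T$ exactly when $P(\lambda_j)$ has rank $n$. For the other indices $j$, condition \eqref{eq:linear} says that $E\eta=0$ and $\eta=F(\lambda_j)R_P(\lambda_j)\eta$ on $V_j$. The values $F(\lambda_j)$ can be interpolated freely. Hence the problem is solvable if and only if, for each $j$,
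\begin{itemize}
\item $P(\lambda_j)$ is surjective, or
\item $V_j=\{0\}\times D_j$ with $D_j\subseteq\C^m$, and $P(\lambda_j)$ is injective on $D_j$.
\end{itemize}
The second alternative can hold with fewer inputs than regulated outputs.

Now let $P=(I_2\ \ 0)\in A^{2\times3}$ and $V_j=\{0\}\times\C e_1$ for all $j$. The elements of $\cL(P)$ are $\binom SUR_P$, where $U=(u_{il})\in A^{3\times2}$ and $S=I+PU$. Theorem~\ref{thm:IMP}(ii) becomes
\[
S(\lambda_j)e_1=0,\qquad u_{31}(\lambda_j)\,S(\lambda_j)e_2=0,\qquad j=1,\dots,\nu .
\]
For each subset $\Lambda\subseteq\{1,\dots,\nu\}$, interpolation gives a strictly proper solution $U$ such that $u_{31}(\lambda_j)\neq0$ exactly for $j\in\Lambda$, and $S(\lambda_j)e_2\neq0$ exactly for $j\notin\Lambda$. The midpoint of two different such loops is well-posed, but it violates the second equation at any $j$ in the symmetric difference of the two subsets. Therefore at least $2^\nu$ affine families are needed. In particular, the union in Theorem~\ref{thm:param} cannot in general be replaced by one family.
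\QEDexample
\end{example}

\begin{example}
The pole-by-pole test of the previous example fails in two variables. Let $A$ be the ring of real rational functions in $x,y$ that have a denominator without zeros in the closed unit bidisc. Let $K=\R(x,y)$, $M=K/A$, $k=n=2$, and
\[
P=\begin{pmatrix}x-1&0&1\\0&x&0\end{pmatrix},\qquad r=0,\qquad d=\frac{e_1}{1-y}.
\]
Here (W) holds by Lemma~\ref{lem:W}(1), and $C_0=0$ gives $\fz=xA$. Suppose that the problem is solvable. The third row of $w=Q\Pi_0w$ in \eqref{eq:linear} then yields $h\in1+xA$ and $f\in A$ with
\[
h\,\bigl(1+(x-1)f\bigr)\in(1-y)A .
\]
Put $y=1$. Since $h(0,1)=1$, the rational function $1+(x-1)f(x,1)$ vanishes identically. This is false at $x=1$, so the problem is not solvable.

Now replace $A$ by its localization at any prime ideal. There, $x$ or $x-1$ is a unit. In the first case $\fz$ is the whole ring, so $T=M$. In the second case $w$ is obtained from $R_Pw=\frac{1-x}{1-y}e_1$ by a stable matrix. In both cases \eqref{eq:linear} holds. The problem is thus solvable over all these local rings, but not over $A$.
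\QEDexample
\end{example}

Finally, we consider time-varying systems in discrete time. Let $(\sigma g)(t):=g(t-1)$, and let $B$ be a $C^*$-subalgebra of $\ell^\infty(\Z)$ with $1\in B$ and $\sigma B=B$. It describes the admitted time variations. Let $K$ be the ring of formal series $\sum_{j\geq0}g_jz^j$ with $g_j\in B$ and $zg=\sigma(g)z$. Let $A$ be the subring defined by $\sum_j\|g_j\|_\infty<\infty$.

The ring $A$ acts on bounded sequences by $u\mapsto\sum_jg_j\,\sigma^ju$. Let $M$ be $\ell^\infty(\Z)$ modulo the sequences that tend to zero as $t\to+\infty$, and let $\bar B$ be the image of $B$ in $M$. We take $k=n$, and $\cW$ consists of all constant references and disturbances. The next theorem does not assume (W).

\begin{theorem}\label{thm:LTV}
In this setting, let $C_0$ stabilize $P$ and put $\Gamma_0:=I-\Pi(P,C_0)$. The robust regulation problem is solvable if and only if
\begin{enumerate}[\rm(a)]
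\item there is $\nu\geq1$ such that $g(t+\nu)-g(t)\to0$ as $t\to+\infty$ for all $g\in B$, and
\item $E\Gamma_0$ maps $\bar B^N$ onto $\bar B^n$.
\end{enumerate}
For a stable plant and $C_0=0$, condition {\rm(b)} says that $P\bar B^m=\bar B^n$.
\end{theorem}
\begin{proof}
The constants generate the submodule $\bar B$, so $\fa=\fn$ is the annihilator of $\bar B$. By the Gelfand--Naimark theorem, $\bar B=C(\Omega)$ for a compact Hausdorff space $\Omega$, and $\sigma f=f\circ\varphi$ for a homeomorphism $\varphi$ of $\Omega$. A square matrix over $K$ is invertible if and only if its constant term is invertible over $B$. Hence Remark~\ref{rem:central} applies, with $\kappa$ a small positive number.

Let $C$ be a solution. Then $E\Pi\equiv0\pmod\fn$ by Corollary~\ref{cor:IMP}. By \eqref{eq:loops}, we have $E\Gamma_0\Gamma=E\Gamma\equiv E\pmod\fn$, which gives (b). The matrix $S$ is invertible over $K$ and has its entries in $\fn$. Multiply it on the left by the inverse of its constant term and take a diagonal entry. This gives an element $1+\sum_{j\geq1}g_jz^j$ of $\fn$, so
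\begin{equation}\label{eq:orbit}
f(\xi)+\sum_{j\geq1}g_j(\xi)f(\varphi^j\xi)=0\qquad\text{for all }f\in C(\Omega),\ \xi\in\Omega .
\end{equation}
Choose $l\geq1$ with $\sum_{j>l}\|g_j\|_\infty<1$. Suppose that some $\xi$ differs from $\varphi\xi,\dots,\varphi^l\xi$. Then there is a continuous $f$ with $0\leq f\leq1$ that equals $1$ at $\xi$ and vanishes at these points. This contradicts \eqref{eq:orbit}. Hence $\varphi^{l!}$ is the identity, which is (a) with $\nu=l!$.

Conversely, assume (a) and (b). Then $z^\nu\in1+\fn$, so (W) holds with $\kappa=z^\nu$. By Corollary~\ref{cor:dominate} and Lemma~\ref{lem:nonres}(2), it suffices to find a right inverse of $Y:=E\Gamma_0$ modulo $\fn$. Every orbit $O$ of $\varphi$ has at most $\nu$ points. Let $\pi$ be the representation of $A$ on $\bigoplus_O\ell^2(O)$ given by
\[
\Bigl(\pi\bigl(\textstyle\sum_jg_jz^j\bigr)f\Bigr)(\xi)=\displaystyle\sum_jg_j(\xi)f(\varphi^j\xi).
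\]
Every function on an orbit extends continuously to $\Omega$ with the same supremum norm. Hence $\ker\pi=\fn$. The range of $\pi$ is the image of the crossed product $C(\Omega)\rtimes\Z/\nu\Z$ under a $*$-homomorphism, so it is a unital $C^*$-algebra.

By (b) and the open mapping theorem, each $f\in C(\Omega)^n$ has a preimage under $Y$ of norm at most a fixed multiple of $\|f\|_\infty$. Extend a function from an orbit $O$, take such a preimage, and restrict it to $O$. Since $|O|\leq\nu$, this shows that $\pi(Y)$ maps $\ell^2(O)^N$ onto $\ell^2(O)^n$, with a bound for preimages that does not depend on $O$. Hence $\pi(Y)\pi(Y)^*\geq\delta I$ for some $\delta>0$. Its inverse lies in the $C^*$-algebra $\pi(A)^{n\times n}$. Therefore $\pi(Y)^*(\pi(Y)\pi(Y)^*)^{-1}$ is a right inverse of $\pi(Y)$ over $\pi(A)\cong A/\fn$.
\end{proof}

Condition (a) holds for coefficients of a fixed period, and for slowly varying ones, for which $g(t+1)-g(t)\to0$. It fails as soon as $B$ contains $e^{i\omega t}$ with $\omega/\pi$ irrational. In that case no plant admits a robustly regulating controller over $K$.

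This ring also shows that the criterion $\Theta=\alpha+\beta c$ of \cite{LQ} depends on commutativity. Let $B$ consist of the $2$-periodic sequences, and take $p=z$, $\Theta=(1-z)^{-1}$ and $c=-\Theta$. Then $S=1-z$, so $c$ stabilizes and regulates $p$. However, $S$ does not annihilate $(-1)^t$, so $c$ is not robustly regulating by Corollary~\ref{cor:IMP}.

\section{Concluding Remarks}\label{sec:concl}

Under the well-posedness assumption (W), we have characterized the robustly regulating controllers, given an exact condition for their existence, and described all of them. The results need neither commutativity, nor factorizations, nor a relation between the references and the disturbances. When the references dominate, the single ideal $\fa$ governs all three results. In general, a second kind of internal model appears, and the examples show that its effect on solvability and on the set of solutions cannot be ignored.

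As in \cite{LQ,L22}, robustness refers to all plants that the controller stabilizes, and we have not estimated stability margins. Our construction also uses that the regulated outputs are measured and that the controller has no prescribed structure. Solvability by decentralized controllers is not covered.

\end{document}
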